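# Lower-Value Lotteries under Shared-Top Beliefs: A Short Proof for Three Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Zhang (2026a) study an auction with three independent private values, statewise participation, a subsidy cap, and buyers who all overweight top-valued rivals. Under explicit score and capacity conditions, they characterize when revenue is maximized by a lottery that sometimes serves a middle buyer ahead of top buyers. This note proves the full characterization, their Theorems 2 and 3, under the same conditions and by one elementary argument. Each rent is written as a probability of receiving the object at the lowest permitted price. The probabilities of the top and middle types then enter a revenue bound through their sum. The equality cases of that bound give the optimal allocations, uniqueness, and the welfare ranking. Neither a duality theorem nor a comparison of state-dependent scores is needed.

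## 1. Introduction

A seller can deliver information rents cheaply in states whose probability buyers overestimate. If losers cannot be paid, a buyer must sometimes win in those states to collect her rent. Lu and Zhang (2026a), henceforth LZ, show that this can justify serving a lower-value buyer.

Consider three buyers with values \$30, \$16, or \$12, drawn with probabilities 10%, 30%, and 60%. They believe the probabilities are 25%, 25%, and 50%, and payments must be nonnegative. One optimal auction gives the object away whenever at least two buyers report \$30, and with probability about 3.2% when exactly one does. Otherwise the winner pays her report. The highest report wins, except that the \$16 buyer gets the free object one time in three at reports (30, 30, 16).

Now reduce that chance by three percentage points. At (30, 16, 16), redirect three percentage points of free awards from the \$30 buyer to the \$16 buyers. Incentives and revenue stay the same, although surplus falls. Appendix B gives the calculations.

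The example suggests a method. Revenue depends on how often the object is given away, whoever receives it. The rents of the top and middle types can therefore be added and priced together.

This note uses that observation to prove LZ's main allocation result: their Theorem 2, where the top type's rent fits in the cheapest state, and their Theorem 3, where it overflows. All conclusions are retained, including the rent schedules and reserve comparisons. Like the original, the characterization assumes three values, shared-top beliefs, and score and capacity conditions. LZ's separate results on reporting guarantees are not treated.

**Outline.** Section 2 discusses earlier work, Section 3 gives the model, and Section 4 states the bound and the characterization. Appendix A contains all proofs, which invoke no outside result.

## 2. Related Literature

The model, candidate allocations, thresholds, and conditions are LZ's. Theirs is the only earlier proof I know. It rests on four supporting results: a common-law reduction (their Theorem 1), a knapsack dual (Proposition 1), strong duality for joint design (Theorem 7), and a construction of multipliers (Corollary 5). Of these, only the elementary rent floors in Lemma 1 below are needed here. Table 1 compares the arguments.

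**Table 1. The two proofs**

| Task | LZ | This note |
|---|---|---|
| Revenue bound | Turn type-by-type knapsack prices into dual multipliers | Add two rent probabilities and apply a threshold inequality |
| Service when a top report is present | Rank three scores, by convexity in one theorem and tier by tier in the other | One identity with four nonnegative terms |
| Optimal set | Separate complementary-slackness analyses | One list of equality conditions |
| Nonuniqueness | Describe the optimal face, then perturb within it | Exchange recipients at two profiles |

Several ingredients are borrowed. Rent floors are the finite-type form of the argument of Myerson (1981); see Lovejoy (2006). The threshold inequality is the one behind the lemma of Neyman and Pearson (1933). Likelihood-ratio thresholds are familiar in contracting with bounded payments (Innes 1990, Saig et al. 2023), and Lu and Zhang (2026b) use likelihood ratios to place rents at a fixed allocation.

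The weights I put on the two rent floors agree, up to scale, with LZ's knapsack prices. The welfare comparison and the idea of moving middle service between two profiles are also theirs. The new step is to combine the two types' rents before pricing them.

**Notation.** Write $z^+=\max\{z,0\}$, $\mathbf e_j$ for a unit vector, and $\mathbb E[V;A]=\mathbb E[V\mathbf 1_A]$. Expectations use the objective law.

## 3. Environment and Design Problem

One object is offered to $m\ge2$ buyers. Their values are independent draws from $T_1>T_2>T_3>0$ with positive probabilities $q_1,q_2,q_3$. A *state* $\mathbf k=(k_1,k_2,k_3)$ counts a buyer's $m-1$ rivals by type and has multinomial probability $\Phi(\mathbf k)$. *Tier* $t$ consists of the states with $k_1=t$, and $\mathbf D_j=(m-1)\mathbf e_j$. Every buyer holds the *shared-top* belief
$$
\phi(\mathbf k)=\Lambda_{k_1}\Phi(\mathbf k),\qquad \Lambda_t=Z^{1-m}\beta^t,\qquad Z=1+(\beta-1)q_1,\qquad \beta>1.
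$$
Fix a subsidy cap $\varsigma\ge0$, and put $B_j=T_j+\varsigma$ and $d_{jh}=T_j-T_h$.

**Mechanisms and revenue.** An anonymous direct mechanism gives report $T_j$ a winning probability $p_j(\mathbf k)$ and a rent $u_j(\mathbf k)$, so its expected payment is $T_jp_j-u_j$. Set $P_j=\sum_{\mathbf k}\phi p_j$ and $\widehat U_j=\sum_{\mathbf k}\phi u_j$. The mechanism is *feasible* if winning probabilities total at most one at every report profile and
$$
0\le u_j(\mathbf k)\le B_jp_j(\mathbf k),\qquad \widehat U_j-\widehat U_h\ge d_{jh}P_h\quad(j\ne h).
$$
These inequalities express statewise participation, the subsidy cap, and incentive compatibility. Surplus and revenue are
$$
G(\mathbf p)=m\sum_{j,\mathbf k}q_j\Phi(\mathbf k)T_jp_j(\mathbf k),\qquad
\operatorname{Rev}(\mathbf p,\mathbf u)=G(\mathbf p)-m\sum_{j,\mathbf k}q_j\Phi(\mathbf k)u_j(\mathbf k).
$$
Let $\mathcal R(\mathbf p)$ be the largest feasible revenue at allocation $\mathbf p$, and let $\mathcal R^*$ be the largest feasible revenue overall. An allocation is *optimal* if $\mathcal R(\mathbf p)=\mathcal R^*$.

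**Benchmarks and lotteries.** The reserve rule $\mathbf r^j$ divides the object equally among the highest reports if they are at least $T_j$, and otherwise withholds it. The rule $\mathbf r^3$ is efficient, with surplus $S$. Let $w_j$ be the probability that the highest value is $T_j$, so $w_3=q_3^m$.

The *lottery profile* has $m-1$ top reports and one middle report. For $0\le\lambda\le1$, the allocation $\mathbf p^\lambda$ is efficient at every other profile. At the lottery profile it gives probability $\lambda$ to the middle report and divides the rest among the top reports. Thus $\mathbf p^0=\mathbf r^3$. Put
$$
\lambda^\varsigma=\frac{d_{23}}{mB_2}\Bigl(\frac{q_3}{\beta q_1}\Bigr)^{m-1},
$$
and write $\mathbf p^{\rm st}=\mathbf p^{\lambda^\varsigma}$ when $\lambda^\varsigma\le1$.

## 4. Rents as Gift Probabilities

### 4.1. Required Rents and a Revenue Bound

Define the *rent floors* $\underline U_1=d_{12}P_2+d_{23}P_3$, $\underline U_2=d_{23}P_3$, and $\underline U_3=0$.

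**Lemma 1 (Rent floors).** *Every feasible mechanism has $\widehat U_j\ge\underline U_j$ for all $j$. Conversely, all incentive constraints hold if $\widehat U_j=\underline U_j$ for all $j$ and $P_1\ge P_2\ge P_3$.*

Let $\mathbf N=(N_1,N_2,N_3)$ count all $m$ buyers by type, and write $N=N_1$. Define
$$
X_j=N_j\,p_j(\mathbf N-\mathbf e_j),\qquad F_j=N_j\,u_j(\mathbf N-\mathbf e_j)/B_j,
$$
both zero when $N_j=0$. These variables determine the mechanism. The constraints other than incentive compatibility become $0\le F_j\le X_j$ and $\sum_jX_j\le1$. Total payment at a profile is
$$
R=\sum_j(T_jX_j-B_jF_j)=\sum_jT_j(X_j-F_j)-\varsigma\sum_jF_j. \tag{1}
$$
In effect, some buyer of type $j$ pays her full value with probability $X_j-F_j$. With probability $F_j$, some such buyer receives a *gift*, meaning the object at the lowest permitted price $-\varsigma$.

Summing over buyers gives $\mathbb E[N_jf(\mathbf N-\mathbf e_j)]=mq_j\sum_{\mathbf k}\Phi(\mathbf k)f(\mathbf k)$ for every $f$. A top buyer has $N-1$ top rivals, and any other buyer has $N$. Hence $\operatorname{Rev}=\mathbb E[R]$, $G=\mathbb E[\sum_jT_jX_j]$, and
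$$
(P_j,\ \widehat U_j)=\frac{\mathbb E\bigl[\beta^{N-\mathbf 1\{j=1\}}\,(X_j,\ B_jF_j)\bigr]}{mq_jZ^{m-1}}. \tag{2}
$$

The bound depends on a mechanism only through four numbers:
$$
s_j=\mathbb E[X_j;N=0]\ \ (j=2,3),\qquad y_0=B_2\mathbb E[F_2;N=0],\qquad y_1=B_2\mathbb E[\beta^NF_2;N\ge1].
$$
The first two measure service when no top report is present. The last two measure perceived middle rent delivered without and with a top rival.

Fix a tier $\ell\in\{0,\ldots,m-1\}$, and define the constants
$$
g=\min\{\ell+1,m-1\},\qquad \psi_2=T_2-\frac{q_1d_{12}}{q_2}\beta^{-\ell},\qquad \psi_3^0=T_3-\frac{q_1d_{23}}{q_3}\beta^{-\ell},
$$
$$
\zeta=\frac{B_1\beta^{-g}+T_2-\psi_2}{B_2},\qquad K=w_1T_1+B_1\mathbb E\bigl[(\beta^{N-1-\ell}-1)^+\bigr].
$$

**Lemma 2 (Revenue bound).** *Every feasible mechanism satisfies*
$$
\operatorname{Rev}\le K+\psi_2s_2+\psi_3^0s_3-y_0-\zeta y_1. \tag{3}
$$
*Equality holds if and only if all of the following hold.*

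- **(E1)** *$F_3=0$ at every profile. When $N\ge1$, $X_1+X_2=1$ and $F_2=X_2$.*
- **(E2)** *$F_1=X_1$ when $N>\ell+1$, $F_1=0$ when $N<\ell+1$, and $X_2=0$ when $1\le N<g$.*
- **(E3)** *$\widehat U_1=\underline U_1$.*

The bound offers middle rent at two prices: $1$ without a top rival and $\zeta$ with one. The characterization below says that the seller chooses the lower price.

### 4.2. When the Lottery Is Optimal

Put $a=\min\{1,\zeta\}$ and $\psi_3=\psi_3^0-aq_2d_{23}/q_3$. The top type's perceived rent capacity in tier $t$ is $C_t=B_1\sum_{\mathbf k:k_1=t}\phi(\mathbf k)p_1(\mathbf k)$. With all quantities evaluated at $\mathbf p^\lambda$, LZ's conditions are
$$
0\le\lambda\le1,\qquad P_1\ge P_2,\qquad \psi_2>\psi_3>0,\qquad \sum_{t>\ell}C_t\le\underline U_1\le\sum_{t\ge\ell}C_t. \tag{TC}
$$

**Theorem 1 (Optimal allocations).** *In the three-value model of Section 3, fix $\ell\in\{0,\ldots,m-1\}$.*

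*(i) If $\zeta>1$ and (TC) holds at $0$, the only optimal allocation is $\mathbf p^0$.*

*(ii) If $\zeta<1$ and (TC) holds at $\lambda^\varsigma$, then $\mathbf p^{\rm st}$ is optimal, and any other optimal allocation has strictly smaller surplus. There is no other if $\ell\ge m-2$. There are others if $\ell<m-2$ and the lower capacity inequality is strict at $\lambda^\varsigma$, and also if $\ell<m-3$.*

*(iii) If $\zeta=1$ and (TC) holds at $0$ and $\lambda^\varsigma$, then $\mathbf p^\lambda$ is optimal for all $\lambda\in[0,\lambda^\varsigma]$. If $\ell\ge m-2$, no other allocation is optimal.*

*In cases (i)–(iii), $\mathcal R^*=K+w_2\psi_2+w_3\psi_3$.*

*(iv) For any $\zeta$, suppose (TC) holds at some $\lambda\in[0,\lambda^\varsigma]$. Every revenue-maximizing rent schedule at $\mathbf p^\lambda$ fills the top type's capacity above tier $\ell$ and puts the rest of her floor in tier $\ell$. Moreover,*
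$$
\mathcal R(\mathbf p^\lambda)=S-mq_1^{m-1}q_2d_{12}\lambda-m(q_1U_1+q_2U_2), \tag{4}
$$
*where*
$$
U_1=\sum_{t>\ell}\frac{C_t}{\Lambda_t}+\frac{\underline U_1-\sum_{t>\ell}C_t}{\Lambda_\ell},\qquad
U_2=B_2\phi(\mathbf D_1)\Bigl(\frac{\lambda}{\Lambda_{m-1}}+\frac{\lambda^\varsigma-\lambda}{\Lambda_0}\Bigr).
$$

For $\ell\le m-2$, the constants $\zeta,\psi_2,\psi_3$ are LZ's $\zeta_\ell^{\rm ov},\widetilde\psi_2,\widetilde\psi_3$, so Theorem 1 contains their Theorem 3.

Their Theorem 2 corresponds to $\ell=m-1$. In that case $\psi_2,\psi_3$ are their $\bar\psi_2,\bar\psi_3$, and
$$
K=w_1T_1,\qquad \zeta=(\beta_c/\beta)^{m-1},\qquad\text{where }\ \beta_c^{m-1}=1+\frac{(q_1+q_2)d_{12}}{q_2B_2}.
$$
Its hypothesis is
$$
\psi_2>\psi_3>0,\qquad \underline U_1(\mathbf p^0)+d_{12}\phi(\mathbf D_1)\lambda^\varsigma\,\mathbf 1\{\beta\ge\beta_c\}\le B_1\phi(\mathbf D_1)/m. \tag{ST}
$$

**Corollary 1 (No overflow).** *Let $\ell=m-1$ and assume (ST).*

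*(i) If $\beta<\beta_c$, the only optimal allocation is $\mathbf p^0$.*

*(ii) If $\beta>\beta_c$, the only optimal allocation is $\mathbf p^{\rm st}$, and $S-G(\mathbf p^{\rm st})=mq_1^{m-1}q_2d_{12}\lambda^\varsigma$. The optimal rents are unique. Their only nonzero entries are $u_1(\mathbf D_1)=\underline U_1(\mathbf p^{\rm st})/\phi(\mathbf D_1)$ and $u_2(\mathbf D_1)=B_2\lambda^\varsigma$.*

*(iii) If $\beta=\beta_c$, the optimal allocations form the segment from $\mathbf p^0$ to $\mathbf p^{\rm st}$.*

*In all three cases, $\mathcal R(\mathbf r^1)=w_1T_1$, $\mathcal R(\mathbf r^2)=w_1T_1+w_2\psi_2$, and $\mathcal R^*=w_1T_1+w_2\psi_2+w_3\psi_3$. The gains over efficiency and over the best reserve are*
$$
\mathcal R^*-\mathcal R(\mathbf r^3)=q_2d_{23}q_3^{m-1}\bigl(1-(\beta_c/\beta)^{m-1}\bigr)^+,
$$
$$
\mathcal R^*-\max_j\mathcal R(\mathbf r^j)=\min\bigl\{\mathcal R^*-\mathcal R(\mathbf r^3),\ q_3^m\psi_3\bigr\}.
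$$

## 5. Conclusion

Under LZ's conditions, the three-value shared-top problem reduces to a choice between two prices for middle rent. With overflow, an optimal auction always makes a gift when the number of top reports exceeds a threshold. Changing the recipient of a gift leaves revenue fixed but changes surplus, which explains why revenue optima can differ in welfare.

## Appendix A. Technical Proofs

### Proof of Lemma 1.

Start from $\widehat U_3\ge0$ and apply the incentive constraints $(2,3)$ and $(1,2)$ to obtain the floors. Conversely, let $j<h$. Then $\underline U_j-\underline U_h=\sum_{t=j+1}^hd_{t-1,t}P_t$ lies between $d_{jh}P_h$ and $d_{jh}P_j$. These two bounds are the constraints $(j,h)$ and $(h,j)$. ∎

### Proof of Lemma 2.

*Step 1 (adding the gifts).* Since $B_1-B_2=d_{12}$, equation (1) gives
$$
T_1-B_1(F_1+F_2)-R=T_1\Bigl(1-\sum_jX_j\Bigr)+d_{12}(X_2-F_2)+d_{13}X_3+B_3F_3.
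$$
All four terms on the right are nonnegative. Use this when $N\ge1$. When $N=0$, drop the term $-B_3F_3$ from $R$. Taking expectations gives
$$
\operatorname{Rev}\le w_1T_1-B_1\mathbb E[F_1+F_2;N\ge1]+T_2s_2+T_3s_3-y_0, \tag{A1}
$$
with equality exactly under (E1).

*Step 2 (the threshold).* Put $W=\beta^{N-1-\ell}$. When $N\ge1$,
$$
F_1+F_2\ge WF_1+\beta^{N-g}F_2-(W-1)^+. \tag{A2}
$$
If $\ell\le m-2$, this reads $(W-1)(F_1+F_2)\le(W-1)^+$, which holds because $0\le F_1+F_2\le1$. If $\ell=m-1$, then $W\le1$, and $\beta^{N-g}\le1$ whenever a middle report is present, so (A2) again holds. In both cases, given (E1), equality at all profiles with $N\ge1$ is equivalent to (E2).

*Step 3 (the top floor).* By (2), the inequality $\widehat U_1\ge\underline U_1$ is equivalent to the first inequality in
$$
\begin{aligned}
B_1\mathbb E[WF_1]&\ge(T_2-\psi_2)\,\mathbb E[\beta^NX_2]+(T_3-\psi_3^0)\,\mathbb E[\beta^NX_3]\\
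&\ge(T_2-\psi_2)(s_2+y_1/B_2)+(T_3-\psi_3^0)s_3.
\end{aligned} \tag{A3}
$$
The second uses $X_2\ge F_2$ and $X_3\ge0$ when $N\ge1$. The first is tight exactly under (E3), and the second is tight under (E1).

Substitute (A2) and then (A3) into (A1). Since $\mathbb E[\beta^{N-g}F_2;N\ge1]=\beta^{-g}y_1/B_2$, the coefficient of $y_1$ is $-\zeta$. This gives (3) and its equality conditions. ∎

### Proof of Theorem 1.

Put $Y=q_2d_{23}q_3^{m-1}$. At every $\mathbf p^\lambda$, $P_3=\phi(\mathbf D_3)/m$, and the definition of $\lambda^\varsigma$ gives
$$
B_2\phi(\mathbf D_1)\lambda^\varsigma=d_{23}P_3,\qquad B_2\beta^{m-1}\,(mq_1^{m-1}q_2)\,\lambda^\varsigma=Y. \tag{A4}
$$
Here $mq_1^{m-1}q_2$ is the probability of the lottery profile.

*Step 1 (a mechanism attaining (3)).* Suppose (TC) holds at $\lambda\le\lambda^\varsigma$. Define rents $\mathbf u^\lambda$ as follows.

- The top type receives $B_1p_1^\lambda$ above tier $\ell$, $\theta B_1p_1^\lambda$ in tier $\ell$, and zero below. By (TC), $\theta\in[0,1]$ can be chosen so that $\widehat U_1=\underline U_1$.
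- The middle type receives $B_2\lambda$ at $\mathbf D_1$, $(1-\lambda/\lambda^\varsigma)d_{23}/m$ at $\mathbf D_3$, and zero elsewhere. This respects the cap because $p_2^\lambda(\mathbf D_1)=\lambda$ and $p_2^\lambda(\mathbf D_3)=1$. By (A4), $\widehat U_2=\underline U_2$.
- The low type receives zero.

Since $P_1\ge P_2\ge\phi(\mathbf D_3)\ge P_3$, Lemma 1 shows that $(\mathbf p^\lambda,\mathbf u^\lambda)$ is feasible. It satisfies (E1)–(E3), and
$$
s_2=w_2,\qquad s_3=w_3,\qquad y_1=Y\lambda/\lambda^\varsigma,\qquad y_0=Y-y_1. \tag{A5}
$$

*Step 2 (optimality).* For any feasible mechanism, $\widehat U_2\ge\underline U_2$ and (2) give
$$
y_0+\zeta y_1\ge a(y_0+y_1)\ge a\,q_2d_{23}s_3/q_3.
$$
Lemma 2 and $\psi_2>\psi_3>0$ therefore yield
$$
\operatorname{Rev}\le K+\mathbb E[\psi_2X_2+\psi_3X_3;N=0]\le K+w_2\psi_2+w_3\psi_3.
$$
Since $a>0$, equality throughout holds exactly under (E1)–(E3) and the following condition.

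- **(E4)** The allocation is efficient when $N=0$, and $y_0+y_1=Y$. Moreover, $y_1=0$ if $\zeta>1$, and $y_0=0$ if $\zeta<1$.

By (A5), the mechanism of Step 1 satisfies (E4) at $\lambda=0$ in case (i) and at $\lambda=\lambda^\varsigma$ in case (ii). In case (iii) it does so at every $\lambda\in[0,\lambda^\varsigma]$, because the inequalities in (TC) are affine in $\lambda$ and so hold on the whole interval. Thus the bound equals $\mathcal R^*$, and the optimal mechanisms are precisely the feasible ones satisfying (E1)–(E4).

*Step 3 (uniqueness and welfare).* By (E1) and (E4), an optimal allocation departs from efficiency only by serving middle reports in place of top reports. Also $y_1=B_2\mathbb E[\beta^NX_2;N\ge1]$. In case (i), $y_1=0$ forces $\mathbf p=\mathbf p^0$.

In case (ii), $y_1=Y$. Since $N\le m-1$ wherever $X_2>0$,
$$
S-G(\mathbf p)=d_{12}\mathbb E[X_2;N\ge1]\ge d_{12}\beta^{1-m}Y/B_2.
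$$
Equality holds exactly when all inefficient service is at the lottery profile. By (A4), this means $\mathbf p=\mathbf p^{\rm st}$.

If $\ell\ge m-2$, then $g=m-1$, and (E2) itself confines inefficient service to the lottery profile. Hence $\mathbf p=\mathbf p^\lambda$ for some $\lambda$, and $y_1=Y\lambda/\lambda^\varsigma$. Condition (E4) gives $\lambda=\lambda^\varsigma$ in case (ii) and $\lambda\le\lambda^\varsigma$ in case (iii).

*Step 4 (exchanging recipients).* Assume either nonuniqueness hypothesis of (ii), and take the mechanism of Step 1 at $\lambda^\varsigma$. Then either $\ell<m-3$, or $\ell=m-3$ and $\theta>0$. Thus $F_1>0$ at the profile $\mathbf N=(m-2,2,0)$. Also $F_2>0$ at the lottery profile.

At the first profile, subtract a small amount from $X_1$ and $F_1$ and add it to $X_2$ and $F_2$. At the lottery profile, make the reverse transfer. Choose the two amounts to be equal after weighting by $\beta^N\Pr(\mathbf N)$.

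The constraints at each profile still hold. By (2), every $P_j$ and $\widehat U_j$ is unchanged, and by (1), so is revenue. This gives a different optimal allocation.

*Step 5 (a fixed allocation).* For (iv), let $\mathbf u$ be any feasible rent schedule at $\mathbf p^\lambda$. For $(j,t)=(1,\ell)$ and $(j,t)=(2,0)$, the rent $u_j^\lambda$ equals its cap above tier $t$ and is zero below. Hence $(\beta^{k_1-t}-1)(u_j-u_j^\lambda)\le0$ in every state. Summing against $\Phi$ gives
$$
\sum_{\mathbf k}\Phi(\mathbf k)\bigl(u_j(\mathbf k)-u_j^\lambda(\mathbf k)\bigr)\ge\frac{\widehat U_j-\underline U_j}{\Lambda_t}\ge0.
$$
Since $u_3^\lambda=0$, the schedule $\mathbf u^\lambda$ minimizes every type's objective rent. Equality for $j=1$ forces $u_1=u_1^\lambda$ outside tier $\ell$ and $\widehat U_1=\underline U_1$.

The objective rents of $\mathbf u^\lambda$ are $U_1$, $U_2$, and zero, and $G(\mathbf p^\lambda)=S-mq_1^{m-1}q_2d_{12}\lambda$. This proves (4). ∎

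### Proof of Corollary 1.

*Step 1 (checking (TC)).* Along $\mathbf p^\lambda$,
$$
C_{m-1}=B_1\phi(\mathbf D_1)/m,\qquad \underline U_1=\underline U_1(\mathbf p^0)+d_{12}\phi(\mathbf D_1)\lambda.
$$
So (ST) supplies the score and capacity inequalities at $0$, and also at $\lambda^\varsigma$ if $\beta\ge\beta_c$. In the latter case, (A4) gives $\underline U_1(\mathbf p^0)\ge B_2\phi(\mathbf D_1)\lambda^\varsigma$, so (ST) forces $\lambda^\varsigma\le1/m$.

For $\lambda\le1/m$, the inequality $p_1^\lambda\ge p_2^\lambda$ holds in every state. Only the two altered states need checking. At $\mathbf D_1$ it reads $1/m\ge\lambda$. At $\mathbf D_1-\mathbf e_1+\mathbf e_2$, $p_2^\lambda=0$ unless $m=2$, when it reads $1-\lambda\ge1/2$. Hence $P_1\ge P_2$, and Theorem 1 gives the optimal allocations in (i)–(iii) and the surplus loss.

In (ii), (E1), the cap, and $y_0=0$ determine $u_2$ and $u_3$. Conditions (E2) and (E3) determine $u_1$.

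*Step 2 (reserves).* At $\mathbf r^1$, zero rents are feasible and collect the whole surplus $w_1T_1$.

At $\mathbf r^2$, (3) gives $\operatorname{Rev}\le w_1T_1+w_2\psi_2$. Put the top floor at $\mathbf D_1$ and set all other rents to zero. The floor fits because $\underline U_1(\mathbf r^2)\le\underline U_1(\mathbf p^0)$. This mechanism is feasible by Lemma 1 and satisfies (E1)–(E3) with $y_0=y_1=0$, so it attains the bound.

At $\mathbf r^3=\mathbf p^0$, the rents $\mathbf u^0$ are optimal by Step 5 of the preceding proof. They attain (3) with $(y_0,y_1)=(Y,0)$. Hence $\mathcal R^*-\mathcal R(\mathbf r^3)=(1-a)Y=(1-\zeta)^+Y$.

Finally, $\mathcal R(\mathbf r^1)<\mathcal R(\mathbf r^2)=\mathcal R^*-q_3^m\psi_3$, which gives the gain over the best reserve. ∎

## Appendix B. Verification of the Motivating Example

Take $m=3$, $(T_1,T_2,T_3)=(30,16,12)$, $\mathbf q=(0.1,0.3,0.6)$, $\beta=3$, $\varsigma=0$, and $\ell=0$. Then $\zeta=11/12$, $\lambda^\varsigma=1/3$, $\psi_2=34/3$, and $\psi_3=19/2$. At $\mathbf p^{\rm st}$,
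$$
(P_1,P_2,P_3)=\bigl(\tfrac34,\tfrac5{12},\tfrac1{12}\bigr),\qquad (C_0,C_1,C_2)=\bigl(\tfrac{135}8,5,\tfrac58\bigr),\qquad \underline U_1=\tfrac{37}6.
$$
Thus (TC) holds with $\theta=13/405\approx3.2\%$, and Theorem 1(ii) gives $\mathcal R^*=17.856$.

The profiles (30, 30, 16) and (30, 16, 16) have probabilities $0.009$ and $0.027$, so both have weight $\beta^N\Pr(\mathbf N)=0.081$. Transferring $0.03<\theta$ at each is therefore an exchange of the kind in Step 4. It preserves revenue and lowers surplus by $14\times0.03\times(0.027-0.009)=0.00756$ dollars.
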